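\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\He}{He}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cW}{\mathcal W}
\newcommand{\fA}{\mathfrak A}
\newcommand{\ii}{\mathrm i}
\numberwithin{equation}{section}

\title{The exact order of accuracy of the iterated wild bootstrap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Koike has shown that a double wild bootstrap is second-order accurate for the maximum of a sum of independent high-dimensional vectors. We determine what further iteration can achieve. Say that a multiplier $w$ matches integers $r_1,\dots,r_q\ge3$ if $\prod_a\E[w^{r_a}]=1$. If the multipliers are taken from a set $\cW$, the best coverage error attainable with any fixed number of levels is $n^{-N/2}$, up to powers of $\log(dn)$. Here $N$ is the least value of $\sum_a(r_a-2)$ over the tuples matched by no member of $\cW$, and only even values count for the two-sided maximum. Hence $m$ multiplier laws never give an error below $n^{-m}$, while the two-point laws between Rademacher's and Mammen's give every order. We also compute the term of order $1/n$. It explains why the double wild bootstrap over-rejects where the single one under-rejects, and it shows that Rademacher weights at the inner level and Mammen weights at the outer level give two-sided error $n^{-2}$, up to logarithms. The observations are assumed to have Stein kernels and need not be identically distributed.
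\end{abstract}

\section{Introduction}

Consider a sample $X=(X_1,\dots,X_n)$ of independent centered vectors in $\R^d$, with $d$ possibly much larger than $n$. For $x\in(\R^d)^n$ put
\[
S(x):=\frac1{\sqrt n}\sum_{i=1}^nx_i,\qquad T(x):=S(x)^\vee,
\]
where $y^\vee$ means $\max_jy_j$ in the \emph{one-sided case} and $\max_j|y_j|$ in the \emph{two-sided case}. By a \emph{multiplier} we mean a sub-exponential variable $w$ with mean $0$ and variance $1$, identified with its law. The wild bootstrap \cite{Wu,Mam} resamples $x$ as
\[
x^w:=\big(w_i(x_i-\bar x)\big)_{i\le n},
\]
with new independent copies $w_i$ of $w$.

Chernozhukov, Chetverikov and Kato \cite{CCK13} justified wild bootstrap critical values for $T(X)$ when $\log d$ is a small power of $n$. For non-degenerate covariance matrices their rate was later improved to $n^{-1/2}$ \cite{CCK23}. (We ignore powers of $\log(dn)$ in this introduction.) Koike \cite{Ko} obtained an asymptotic expansion of the coverage probability and proved that a double wild bootstrap with $\E[w^3]=1$ has error $1/n$. Song and Feng \cite{SF} extended this to other order statistics.

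The double bootstrap is the second step of Beran's prepivoting \cite{Be}. For a \emph{scheme} $(w^{(1)},\dots,w^{(k)})$ of multipliers, set $T_0:=T$ and
\begin{equation}\label{prepivot}
T_l(x):=P\big(T_{l-1}(x^{w^{(l)}})\le T_{l-1}(x)\big),\qquad l=1,\dots,k,
\end{equation}
with $x$ held fixed. Thus $w^{(1)}$ is used in the innermost loop. The level-$\alpha$ test rejects when $T_k(X)\ge1-\alpha$. This event has the form $\{T(X)\ge c_k(1-\alpha;X)\}$, where $c_k$ depends only on the residuals $X_i-\bar X$, so the scheme also gives simultaneous confidence intervals for a common mean. Its error is
\[
e_k(\alpha):=P\big(T_k(X)\ge1-\alpha\big)-\alpha .
\]

For Efron's bootstrap in fixed dimension, each level improves the order of the error \cite{HM}. The simulations in \cite[Table 2]{Ko} suggest something else for the wild bootstrap. With symmetric data, the second level reverses the sign of the error and leaves its size roughly unchanged. We are thus led to ask which orders of accuracy can be reached by iteration, and how they depend on the multipliers.

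It is well known that no multiplier has $\E[w^3]=\E[w^4]=1$. Davidson and Flachaire \cite{DF} discuss the resulting choice between Mammen and Rademacher weights for a single level. The work closest to ours is by Das \cite{Das}, on self-normalized sums of i.i.d.\ vectors. He shows that, because of the fourth moment, a third-moment matching double wild bootstrap does not improve on $1/n$ even for $d=1$. He also constructs a two-run procedure with two-sided error $n^{-2}$, under a bounded spectrum and a joint Cram\'er condition. Jirak and Peer \cite{JP} reach higher orders without resampling, for i.i.d.\ vectors of polynomial dimension with weakly dependent coordinates. Their error contains an additional negative power of $d$. Both papers need fewer moments than we do.

Our main result, Theorem \ref{thm:order}, gives the best attainable order for every set of multipliers, with matching upper and lower bounds. A finite set always leaves a barrier that no number of levels removes. If the multiplier may change from level to level, every order is attained by a scheme that does not depend on $n$, $d$ or the laws of the observations. This holds under the assumptions on the data made in \cite{Ko}, so strong dependence between coordinates and heterogeneous observations are allowed. Theorem \ref{thm:kurt} then identifies the $1/n$ term and accounts for the sign reversal.

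Every scheme that improves on $1/n$ contains Rademacher weights. These have no Stein kernel and are excluded from the theory in \cite{Ko}. We therefore first prove an expansion of every order, at every level of resampling, that requires no smoothness of the multipliers.

Section \ref{sec:main} states the results and Section \ref{sec:sim} compares them with the simulations of \cite{Ko}. The proofs are in Sections \ref{sec:p1} and \ref{sec:p2}. The appendix lists the standard estimates that we use.

\paragraph{Notation}
We write $\langle\cdot,\cdot\rangle$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the entrywise inner product and norms of arrays. For a symmetric array $V$, its contraction with $z\in\R^d$ in one index is $V[z]$. Put $\eps:=n^{-1/2}$ and $\Lambda:=\log(8dn)$. Constants may depend on the multipliers, on $b$ in \eqref{ass}, and on fixed integers such as orders and degrees. They do not depend on $n$ or $d$, or otherwise on the laws of the $X_i$. Bounds are uniform for $\alpha$ and $p$ in compact subsets of $(0,1)$.

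For non-random quantities, $\xi\prec\delta$ means $|\xi|\le\Lambda^C\delta$. For random $\xi$, it means that for every $K$ there is $C$ with $P(|\xi|>\Lambda^C\delta)\le\Lambda^Cn^{-K}$. We also write $\xi=O_\prec(\delta)$. A quantity is \emph{negligible} if it is $\prec n^{-K}$ for every $K$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability.

\section{Main results}\label{sec:main}

Let $\Sigma_i:=\Cov[X_i]$ and $\Sigma:=n^{-1}\sum_i\Sigma_i$. We assume that each $X_i$ has a Stein kernel $\tau_i$, that is,
\[
\E[X_i\cdot\nabla h(X_i)]=\E[\langle\tau_i(X_i),\nabla^2h(X_i)\rangle]\qquad\text{for all }h\in C_b^2(\R^d),
\]
and that for a constant $b$
\begin{equation}\label{ass}
\Sigma\succeq I_d,\qquad\max_{i,j}\|X_{ij}\|_{\psi_1}\le b,\qquad\max_{i,j,l}\|\tau_{i,jl}(X_i)\|_{\psi_{1/2}}\le b^2 .
\end{equation}
Up to scaling, these are the conditions of \cite[Theorem 2.1]{Ko}. Isotropic log-concave laws satisfy them with a universal $b$; see \cite{Fa} and \cite[Lemma 2.1]{Ko}.

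For $Z\sim N(0,\Sigma)$, let $F$, $f$ and $t_p$ be the distribution function, density and $p$-quantile of $Z^\vee$. Define
\[
D_r(t):=\nabla_y^rP\big((Z+y)^\vee\le t\big)\big|_{y=0},
\]
and let $D_r^{(q)}$ be its $q$-th derivative in $t$. The symmetric Hermite arrays are given by $e^{z\cdot y-z^\top\Sigma z/2}=\sum_r\langle\He_r(y),z^{\otimes r}\rangle/r!$.

\subsection{Valid expansion at every level of resampling}\label{sec:exp}

A \emph{resample} $Y$ is obtained from $X$ by a fixed number of operations $x\mapsto x^w$, possibly with different multipliers. Let $\cF$ be generated by $X$ and the multipliers of all operations but the last. We allow $Y=X$, and then $\cF$ is trivial.

\begin{theorem}[Expansion with an estimated threshold]\label{thm:exp}
Let $Y$ be a resample. Let $\Delta$ be a polynomial of bounded degree in the entries of $n^{-1}\sum_iY_i^{\otimes r}$, $r\le C$, with non-random coefficients whose absolute sum is $\prec1$. If $\Delta\prec\eps$, then for every $N\ge1$
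\[
P\big(T(Y)\le t_p+\Delta\mid\cF\big)=\sum_{q<N}\sum_{r<3N}\frac{\big\langle\E[\Delta^q\He_r(S(Y))\mid\cF],D_r^{(q)}(t_p)\big\rangle}{q!\,r!}+O_\prec(\eps^N).
\]
\end{theorem}

\begin{rmk}[Proof strategy]
The conditional law of $Y$ may be discrete. We square the conditional smoothing error, fix all multipliers, and use the randomness of $X$. That random coefficients can replace Cram\'er's condition is known for linear statistics in fixed dimension \cite{KS,AP}. Two further steps are needed here. Lemma \ref{lem:few} reduces the problem to boundedly many coordinates. Lemma \ref{lem:fourier} obtains Fourier decay of every order, in the presence of $\Delta$, by using the Stein identity once in each of several blocks of observations.
\end{rmk}

\subsection{The attainable order of accuracy}\label{sec:order}

\begin{definition}
A \emph{type} is an unordered tuple $\lambda=(r_1,\dots,r_q)$ of integers $r_a\ge3$. Set
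\[
|\lambda|:=\sum_a(r_a-2),\qquad m_\lambda(w):=\prod_a\E[w^{r_a}].
\]
We say that $w$ \emph{matches} $\lambda$ if $m_\lambda(w)=1$. Every multiplier matches the empty type. For a non-empty set $\cW$ of multipliers, $N(\cW)\le\infty$ is the infimum of $|\lambda|$ over the types matched by no $w\in\cW$. In the two-sided case, only types with even $|\lambda|$ are counted.
\end{definition}

\begin{theorem}[Exact order]\label{thm:order}
(a) For every positive integer $N\le N(\cW)$ there is a scheme with members in $\cW$, depending only on $\cW$ and $N$, such that
\[
|e_k(\alpha)|\le\Lambda^Cn^{-N/2}
\]
whenever \eqref{ass} holds.

(b) Suppose $N(\cW)<\infty$. Take any scheme with members in $\cW$ and any $\alpha\in(0,1)$. For every sufficiently large $d$ there is an isotropic log-concave law on $\R^d$ such that, for i.i.d.\ observations from it,
\[
\liminf_{n\to\infty}n^{N(\cW)/2}|e_k(\alpha)|>0 .
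\]
\end{theorem}

The scheme in (a) is explicit. Start with any member of $\cW$. Then, for $s=1,\dots,N-1$ in turn, append multipliers that together match all types with $|\lambda|\in\{s,s-2,\dots\}$. In the two-sided case, skip the odd $s$.

For $\gamma\in[0,1]$ let $w_\gamma$ be the two-point multiplier with $w_\gamma^2=\gamma w_\gamma+1$. Then $w_0$ is Rademacher's multiplier and $w_1$ is Mammen's.

\begin{corollary}\label{cor:order}
(a) If $\cW$ has $m$ members, then $N(\cW)\le2m$. If $w_0\notin\cW$, then $N(\cW)\le2$.

(b) $N(\{w_0,w_1\})$ is $3$ in the one-sided case and $4$ in the two-sided case.

(c) $N(\{w_\gamma:0\le\gamma\le1\})=\infty$.
\end{corollary}

\begin{proof}
(a) Only $w_0$ matches $(4)$, and all other multipliers have $\E[w^4]>1$. Consider the types $(3,3,4,\dots,4)$ with $0,\dots,m-1$ fours. None is matched by $w_0$, and any other multiplier matches at most one. So if $w_0\in\cW$, one of them is unmatched.

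(b) The moments of $w_1$ of orders $3,4,5$ are $1,2,3$. Hence $(3)$, $(3,3)$ and $(4)$ are matched, while $(5)$ and $(3,5)$ are not.

(c) The relation $\E[w_\gamma^{r+2}]=\gamma\E[w_\gamma^{r+1}]+\E[w_\gamma^r]$ shows that $m_\lambda(w_\gamma)$ is continuous in $\gamma$ and that $m_\lambda(w_0)\le1\le m_\lambda(w_1)$.
\end{proof}

\begin{rmk}
We do not track the exponent of $\Lambda$. The bound in (a) tends to zero when $\log d$ is a sufficiently small power of $n$. All results concern the exact probabilities in \eqref{prepivot}. Simulating them has a cost exponential in $k$, so the case $k=2$ is of particular interest.
\end{rmk}

\subsection{The $1/n$ term and the double wild bootstrap}\label{sec:kurt}

Let $\gamma_l$ and $\kappa_l$ be the third and fourth moments of $w^{(l)}$, and put $\bar\mu_r:=n^{-1}\sum_i\E[X_i^{\otimes r}]$. With $t=t_{1-\alpha}$, define
\[
\Theta_\alpha:=-\frac1{24}\langle\bar\mu_4,D_4(t)\rangle,\qquad v:=\frac{D_1'(t)}{f(t)},\qquad\beta_\alpha:=\sqrt{v^\top\Sigma v}.
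\]

\begin{theorem}[Product formula]\label{thm:kurt}
Let $k\ge2$. Suppose that $\gamma_l=1$ for some $l\ge2$, or that $\bar\mu_3=0$. Then
\[
e_k(\alpha)-\frac{\Theta_\alpha}n\prod_{l=1}^k(1-\kappa_l)\prec
\begin{cases}n^{-2}&\text{in the two-sided case},\\ n^{-3/2}+\beta_\alpha/n&\text{in the one-sided case}.\end{cases}
\]
If $k=1$ and $\bar\mu_3=0$, the same holds after subtracting a further term $\Theta'_\alpha/n$, where $\Theta_\alpha'$ depends only on $\Sigma$ and $\alpha$.
\end{theorem}

In the one-sided case $D_1'=-D_2\mathbf1_d$. If $\Sigma$ has equal diagonal entries and bounded eigenvalues, then $|D_2(t)\mathbf1_d|^2\le Cd^{-1}\Lambda^2$ by \cite[proof of Corollary 2.2]{Ko}. By \eqref{dens} this gives $\beta_\alpha\prec d^{-1/2}$, and we obtain the following.

\begin{corollary}\label{cor:double}
The double wild bootstrap with Rademacher weights at the inner level and Mammen weights at the outer level has $e_2(\alpha)\prec n^{-2}$ in the two-sided case. In the one-sided case it has $e_2(\alpha)\prec n^{-3/2}$, provided that $d\ge n$ and $\Sigma$ has equal diagonal entries and bounded eigenvalues.
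\end{corollary}

By Corollary \ref{cor:order}(b), further levels with these two multipliers cannot improve the two-sided order. The second assertion carries the blessing of dimensionality found in \cite{Ko} to third order. The two levels cannot be interchanged; see Remark \ref{rmk:swap}.

\begin{example}[Repeating one multiplier]
If $\E[w^3]=1$, then $\kappa:=\E[w^4]=2+\E[(w^2-w-1)^2]\ge2$. When $w$ is used at every level, the factor $(1-\kappa)^k$ alternates in sign. Its modulus is constant for Mammen's weights and grows geometrically otherwise. For i.i.d.\ standardized entries $X_{ij}$ with fourth moment $\mu$, the one-sided coefficient is
\begin{align*}
\Theta_\alpha&=\tfrac1{24}\big\{d\mu(t^3-3t)\phi(t)\Phi(t)^{d-1}-3d(d-1)t^2\phi(t)^2\Phi(t)^{d-2}\big\}\\
&=\big\{\tfrac16(1-\alpha)a(\mu-3a)+o(1)\big\}\log^2d\qquad(d\to\infty),
\end{align*}
where $a=-\log(1-\alpha)$. The leading constant is positive for $\alpha\le1/4$.
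\end{example}

\section{Comparison with simulations}\label{sec:sim}

Design (II) of \cite[Table 2]{Ko} has symmetric data, equal variances and bounded eigenvalues, with $d=400$ and $\alpha=0.1$. The table below averages its four reported settings. The beta multiplier used there has $\kappa\approx2.08$. We have run no new simulations.

\begin{center}
\begin{tabular}{lccccc}\hline
&Gaussian&Beta&Mammen&Rademacher&Double beta\\\hline
$\prod_l(1-\kappa_l)$&$-2$&$-1.08$&$-1$&$0$&$1.17$\\
$100\times$ observed error&$-2.05$&$-1.10$&$-0.98$&$0.15$&$0.88$\\\hline
\end{tabular}
\end{center}

The two rows are close to proportional. This agrees with Theorem \ref{thm:kurt} and supports the suggestion in \cite{Ko} that kurtosis causes the differences between the methods.

\section{Proofs for Section \ref{sec:exp}}\label{sec:p1}

Fix $Y$ and write $S=S(Y)$ and $t=t_p$. Put
\[
\zeta:=n^{-1/100},\qquad\omega:=\zeta^{1/2},\qquad\eta:=\zeta^4 .
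\]
Let $\mathcal J=\{1,\dots,d\}$ in the one-sided case. In the two-sided case let $\mathcal J=\{\pm1,\dots,\pm d\}$ and $y_{-j}:=-y_j$. Then $y^\vee=\max_{j\in\mathcal J}y_j$ in both cases. We denote by $G$ an independent $N(0,I_d)$ vector. Let $Y'$ be obtained from $Y$ by redrawing the last multipliers, and mark the associated objects with primes. If $Y=X$, all primed objects are to be deleted below.

We symmetrize $\tau_i$, so that $\E[\tau_i(X_i)]=\Sigma_i$. We also reorder the observations so that $\max_m\|\sum_{i\le m}(\Sigma_i-\Sigma)\|_\infty\prec\sqrt n$. A random order does this with positive probability, by Hoeffding's inequality for sampling without replacement.

Let $\varpi_i$ be the product of the multipliers with index $i$ used in $Y$. We have $S=\eps\sum_ia_iX_i$, where $(a_i)$ is obtained from $\mathbf1_n$ by alternately multiplying by the multipliers and centering. Each centering, here and in the construction of $Y$, subtracts a mean that is $O_\prec(\eps)$. Hence
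\begin{equation}\label{lin}
\max_i|a_i-\varpi_i|+\max_i\|Y_i-\varpi_iX_i\|_\infty\prec\eps .
\end{equation}
Since $\E[\varpi_i^2]=1$ and $\E[\varpi_i\varpi_i']=0$, it follows that, uniformly over intervals $I$ of indices,
\begin{equation}\label{cov}
\Big\|\sum_{i\in I}(\Cov[Y_i\mid\cF]-\Sigma)\Big\|_\infty+\Big\|\sum_{i\in I}(a_i^2\Sigma_i-\Sigma)\Big\|_\infty+\Big\|\sum_{i\in I}a_ia_i'\Sigma_i\Big\|_\infty\prec\sqrt n .
\end{equation}

\subsection{Coordinates near the maximum}

Let $\#_\delta(y)$ be the number of $j\in\mathcal J$ with $y_j\ge y^\vee-\delta$.

\begin{lemma}\label{lem:few}
For every integer $K\ge1$ there is a constant $R$ with $P(\#_{3\omega}(S)>R)\prec n^{-K}$.
\end{lemma}

\begin{proof}
\textbf{Step 1.} Let $V$ be Gaussian, with any mean and with covariance $\succeq I_d/4$. We claim that for fixed $r$
\begin{equation}\label{gfew}
P(\#_\delta(V)\ge2r)\prec\delta^{r-1}.
\end{equation}
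By conditioning we may take $V=y+G/2$, and we may assume $d\ge r$. On the event in question, the $r$ largest of the numbers $V_j$ (or $|V_j|$, in the two-sided case) lie within $\delta$ of each other. Condition on the set of their indices, on the other coordinates, and in the two-sided case on the signs. These $r$ numbers are then independent normal variables, each truncated from below. The standardized truncation points $x_j$ are at most $\|G\|_\infty$, and the conditional densities are at most $C(1+\max(x_j,0))$. So the probability is at most $C\delta^{r-1}\E(1+\|G\|_\infty)^{r-1}$.

\textbf{Step 2.} Set $\theta:=\omega^{1/(4K)}$ and $\delta:=\theta^{1/2}$. Define
\[
\chi(y):=\sum_{j\in\mathcal J}\pi_j(y)^2,\qquad\pi_j(y):=e^{y_j/\delta}\Big/\sum_{l\in\mathcal J}e^{y_l/\delta}.
\]
Differentiation gives $\|\nabla^r\chi\|_1\le C_r\delta^{-r}$. If $\#_\delta(y)>R$, then $\chi(y)\le\max_j\pi_j\le e/R$. Conversely, the coordinates within $\delta\log(4d)$ of $y^\vee$ have $\pi$-mass at least $1/2$. By the Schwarz inequality, $\chi(y)\le2e/R$ therefore implies $\#_{\delta\log(4d)}(y)\ge R/(8e)$. Composing $\chi$ with a cutoff, we get $g$ with $\|\nabla^rg\|_1\le C\delta^{-r}$ for $r\le3$ and
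\[
1\{\#_\delta>R\}\le g\le1\{\#_{\delta\log(4d)}\ge R/(8e)\}.
\]
By \eqref{gfew}, we can fix $R$ so that $\sup_y\E g(y+\sqrt{1-\theta^2}Z)\prec n^{-1/4}$.

\textbf{Step 3.} For $0\le l\le4K$ let $S_l:=\eps\sum_{i\le n-\lfloor\theta^{2l}n\rfloor}a_iX_i$. Then $\|S-S_l\|_\infty\prec\theta^l$ and $\omega\le\theta^l$. So, w.o.p., $\#_{3\omega}(S)>R$ implies all the events
\[
\mathcal B_l:=\{\#_\delta(\theta^{1-l}S_l)>R\},\qquad l=1,\dots,4K.
\]
Condition on the multipliers. By \eqref{cov}, the covariance of $V_l:=\theta^{1-l}(S_l-S_{l-1})$ differs from $(1-\theta^2)\Sigma$ by $O_\prec(\omega^{-2}\eps)$ in $\|\cdot\|_\infty$. Lindeberg's replacement with a third-order remainder, followed by interpolation between the two Gaussian laws, gives
\[
\sup_y\big|\E g(y+V_l)-\E g(y+\sqrt{1-\theta^2}Z)\big|\prec(\delta\omega)^{-3}\eps\le n^{-1/4}.
\]
Thus, given also $S_1,\dots,S_{l-1}$, the probability of $\mathcal B_l$ is bounded by a function of the multipliers that is $\prec n^{-1/4}$. Multiply these $4K$ bounds.
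\end{proof}

\subsection{Fourier decay via Stein kernels}

Let $I$ consist of the last $\lfloor\zeta^2n\rfloor$ indices. Let $\cG$ be generated by all multipliers and the $X_i$ with $i\notin I$.

\begin{lemma}\label{lem:fourier}
Fix $R$ and put $\varphi:=u\cdot S+u'\cdot S'+s\Delta+s'\Delta'$. Then $\sup|\E[e^{\ii\varphi}\mid\cG]|$ is negligible. The supremum is over $u,u'\in\R^d$ with at most $R$ non-zero entries each and $\rho:=|(u,u')|\ge\zeta^{-3}$, and over $|s|,|s'|\le R\rho$.
\end{lemma}

\begin{proof}
Fix $M$, split $I$ into intervals $I_1,\dots,I_M$ of nearly equal length, and put $I_0:=I^c$. A \emph{block average} is $n^{-1}$ times the sum, over $i$ in one $I_m$, of a monomial of bounded degree in $X_i$ and the multipliers with index $i$. For a polynomial $g$ in block averages, let $\|g\|$ be the absolute sum of its coefficients. Expanding the centerings in $Y$ and $Y'$ gives
\[
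\varphi=\sum_i\theta_i\cdot X_i+\rho\psi,\qquad\theta_i:=\eps(a_iu+a_i'u'),
\]
where $\psi$ is such a polynomial, of bounded degree and with $\|\psi\|\prec1$. Also $\max_i\|\theta_i\|_1\prec\rho\eps$. By \eqref{cov} and the sparsity of $u,u'$, w.o.p.
\[
\sigma_m^2:=\sum_{i\in I_m}\theta_i^\top\Sigma_i\theta_i\ge\frac{\zeta^2\rho^2}{2M}
\]
for all $m\ge1$ and all $u,u'$. We work on this event, which belongs to $\cG$.

Let $\mathcal L_i:=\langle\tau_i(X_i),\nabla_i^2\rangle-X_i\cdot\nabla_i$, where $\nabla_i$ acts on $X_i$. Define $g_0:=1$ and
\[
e^{\ii\varphi}g_m:=\Big(1+\sigma_m^{-2}\sum_{i\in I_m}\mathcal L_i\Big)(e^{\ii\varphi}g_{m-1}).
\]
Writing $g=g_{m-1}$, we have
\begin{align*}
\sigma_m^2g_m={}&\Big(\sigma_m^2-\sum_{I_m}\langle\tau_i,(\nabla_i\varphi)^{\otimes2}\rangle\Big)g+\ii g\sum_{I_m}\mathcal L_i\varphi\\
&+2\ii\sum_{I_m}\langle\tau_i,\nabla_i\varphi\otimes\nabla_ig\rangle+\sum_{I_m}\mathcal L_ig .
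\end{align*}
By induction, $g_m$ is a polynomial of bounded degree in the averages over $I_{m+1},\dots,I_M$, and its coefficients do not involve those blocks. In particular, no $\tau_i$ is ever differentiated. The Stein identity extends by truncation to smooth functions with polynomially growing derivatives. Hence $\E[e^{\ii\varphi}g_m\mid\cG]$ does not depend on $m$.

We bound $\|g_m\|$ in this representation. A derivative of a block average in $X_i$ has boundedly many non-zero entries and carries a factor $1/n$. Moreover,
\[
\sum_{I_m}\langle\tau_i-\Sigma_i,\theta_i^{\otimes2}\rangle\prec\rho^2\eps,\qquad\sum_{I_m}\theta_i\cdot X_i\prec\rho .
\]
So the four terms of $\sigma_m^2g_m$ have norms at most $\|g\|$ times $O_\prec(\rho^2\eps)$, $O_\prec(\rho)$, $O_\prec(\rho\eps)$ and $O_\prec(1)$. These bounds hold simultaneously for all $u,u',s,s'$. Indeed, they involve only the largest entries of the multipliers, of the $X_i$ and $\tau_i(X_i)$, and of sums such as $\eps\sum_{I_m}a_ia_i'(\tau_i-\Sigma_i)$ and $\eps\sum_{I_m}a_iX_i$. Each step thus gains a factor $\zeta^{-2}(\eps+\rho^{-1})\le2\zeta$. We conclude that $\sup|g_M|\prec\zeta^M$, and $M$ is arbitrary.
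\end{proof}

\subsection{Smoothing}

For an integer $L\ge1$ let $\iota_l:=(-1)^l\binom Ll$, and define
\[
h(y,s):=-\sum_{l=1}^L\iota_lP\big((y+\eta\sqrt lG)^\vee\le s\big),\qquad\Xi:=1\{S^\vee\le t+\Delta\}-h(S,t+\Delta).
\]

\begin{lemma}\label{lem:smooth}
For every $K$ and all sufficiently large constants $L$, $\E[\E[\Xi\mid\cF]^2]\prec n^{-K}$.
\end{lemma}

\begin{proof}
It suffices to bound $\E[\Xi\Xi']$. Take $R$ from Lemma \ref{lem:few}, and put
\[
W:=\eps\sum_{i\notin I}a_iX_i,\qquad J:=\{j\in\mathcal J:W_j>t-\omega\}.
\]
Both are $\cG$-measurable. In the two-sided case $t$ is bounded away from $0$, so $J$ contains no pair $\pm j$. The quantities $\|S-W\|_\infty$, $\Delta$ and $\eta\|G\|_\infty$ are all $\prec\zeta=\omega^2$.

Suppose $|J|>R$. If $W^\vee>t+\omega$, then $\Xi$ is negligible. Otherwise $\#_{2\omega}(W)>R$, so that $\#_{3\omega}(S)>R$ w.o.p. The same applies to $J'$. At a cost $O_\prec(n^{-K})$, we may therefore restrict to the event $\{|J|,|J'|\le R\}\in\cG$.

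Deleting the coordinates outside $J$ from all maxima in $\Xi$ causes a negligible error. If $J$ or $J'$ is empty, the resulting product vanishes, because $\sum_{l=0}^L\iota_l=0$. Otherwise let
\[
V:=\big((S_j-t-\Delta)_{j\in J},(S_j'-t-\Delta')_{j\in J'}\big)\in\R^r,\qquad r\le2R .
\]
Up to a negligible error, $\E[\Xi\Xi'\mid\cG]$ is $\varrho((-\infty,0]^r)$, where
\[
\varrho:=\sum_{l,l'=0}^L\iota_l\iota_{l'}\,\mathrm{Law}\big(V+\eta(\sqrt lG_J,\sqrt{l'}G'_{J'})\mid\cG\big).
\]
The Fourier transform $\hat\varrho(u,u')$ is the conditional characteristic function of $V$ multiplied by $(1-e^{-\eta^2|u|^2/2})^L(1-e^{-\eta^2|u'|^2/2})^L$. Its modulus is at most $\zeta^{2L}$ when $|(u,u')|\le\zeta^{-3}$. Elsewhere it is uniformly negligible, by Lemma \ref{lem:fourier}.

By the same lemma and \eqref{esseen}, each coordinate of $V$ lies in any given interval of length $2n^{-K-1}$ with conditional probability $\prec n^{-K-1}\zeta^{-3}\le n^{-K}$, uniformly in the interval. So convolving $\varrho$ with $N(0,n^{-2K-4}I_r)$ changes the mass of the orthant by $O_\prec(n^{-K})$. By Fourier inversion, the convolution has a density bounded by $Cn^{(K+2)r}\sup|\hat\varrho|$. Its variation outside $[-n,n]^r$ is negligible, since $\|V\|_\infty\prec1$. Hence
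\[
\varrho((-\infty,0]^r)\prec n^{-K}+n^{2R(K+3)}\zeta^{2L},
\]
which is $\prec n^{-K}$ for large $L$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exp}}

Fix $K$. Choose $L$ so that $\E|\E[\Xi\mid\cF]|\prec n^{-K}$ and $\eta^{2L}\le n^{-K}$. By Lemma \ref{lem:gauss}, the function $g_q:=\partial_t^qh(\cdot,t)$ satisfies $\|\nabla^rg_q(y)\|_1\prec(1+\|y\|_\infty)^q\eta^{-q-r}$. Taylor's formula gives, for a large constant $q_0$,
\begin{equation}\label{taylor}
h(S,t+\Delta)=\sum_{q\le q_0}\frac{\Delta^q}{q!}g_q(S)+O_\prec(n^{-K}).
\end{equation}
Each $\Delta^q$ is a linear combination, with absolute coefficient sum $\prec1$, of monomials $U=\prod_iU_i(Y_i)$ of bounded degree. We expand $\E[Ug_q(S)\mid\cF]$ by a telescoping argument, as is usual for smooth functions (cf.\ \cite{GH}). Until \eqref{tele}, expectations are conditional on $\cF$. The bounds hold simultaneously for all $U$, since $U$ enters them only through powers of $1+\max_i\|Y_i\|_\infty$.

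Consider the formal power series
\[
\varphi_i(z):=\E[U_ie^{\eps z\cdot Y_i}],\qquad\psi(z):=e^{\eps^2z^\top\Sigma z/2},\qquad P_i:=\prod_{l\le i}(\varphi_l/\psi).
\]
We claim that the symmetric coefficient array of degree $r$ of $P_i$ is $\prec\eps^{r/3}$ in $\|\cdot\|_\infty$. For the logarithm of the product of the factors with $U_l=1$, the terms of degrees $0$ and $1$ vanish, the term of degree $2$ is $\prec\eps$ by \eqref{cov}, and the term of degree $r\ge3$ is $\prec n\eps^r\le\eps^{r/3}$. There are boundedly many other factors, and their terms of degree $r$ are $\prec\eps^r$. This proves the claim. For $i=n$ it gives
\begin{equation}\label{herm}
\|\E[U\He_r(S)]\|_\infty\prec\eps^{r/3}.
\end{equation}

Let a bar denote truncation after degree $m$, and let $Z_l$ be independent copies of $Z$. Put
\[
u_i:=\E\Big[\prod_{l>i}U_l\cdot\big(\bar P_i(\nabla)g_q\big)\Big(\eps\sum_{l\le i}Z_l+\eps\sum_{l>i}Y_l\Big)\Big].
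\]
Expand $u_{i-1}$ in $Y_i$ and $u_i$ in $Z_i$, both to degree $m$. This produces the operators $(\bar P_{i-1}\bar\varphi_i)(\nabla)$ and $(\bar P_i\bar\psi)(\nabla)$, applied at the same point. They agree up to degree $m$, because $P_{i-1}\varphi_i=P_i\psi$. Their other terms and the Taylor remainders contribute $O_\prec(\eta^{-q}(\eps^{1/3}/\eta)^{m+1})$. Since $\eps^{1/3}/\eta\le n^{-1/8}$, summing over $i$ gives for large $m$
\begin{equation}\label{tele}
\E[Ug_q(S)]=\sum_{r\le m}\frac1{r!}\big\langle\E[U\He_r(S)],\E\nabla^rg_q(Z)\big\rangle+O_\prec(n^{-K}).
\end{equation}

Next, $D_r^{(q)}(t)-\E\nabla^rg_q(Z)$ is an $L$-th finite difference, with step $\eta^2$, of
\[
s\mapsto\partial_t^q\nabla_y^rP\big((Z+\sqrt sG+y)^\vee\le t\big)\big|_{y=0}.
\]
By the heat equation and Lemma \ref{lem:gauss}, its $\|\cdot\|_1$-norm is $\prec\eta^{2L}$. Insert this and \eqref{tele} into \eqref{taylor}. The terms with $q\ge N$ are $\prec\eps^N$ because $\Delta\prec\eps$. Those with $r\ge3N$ are $\prec\eps^N$ by \eqref{herm}. So the remainder in the theorem is $O_\prec(\eps^N)$ plus a term with $L^1$-norm $\prec n^{-K}$. As $K$ is arbitrary, Markov's inequality completes the proof.\qed

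\section{Proofs for Sections \ref{sec:order} and \ref{sec:kurt}}\label{sec:p2}

\subsection{Prepivoting as an operation on power series}

We now treat $\eps$ and the entries of symmetric arrays $\Gamma,\mu_3,\mu_4,\dots$ as indeterminates, and put $\mu_1=0$ and $\mu_2=\Sigma+\Gamma$. The \emph{order} of a monomial is its degree in $(\eps,\Gamma)$. Its \emph{type} lists the subscripts $r\ge3$ of its factors $\mu_r$. In formal identities, $O(\eps^s)$ means divisibility by $\eps^s$. We write $g^{<N}$ for the part of $g$ of order below $N$. We write $g^w$ for the series obtained from $g$ by multiplying each monomial of type $\lambda$ by $m_\lambda(w)$.

Put $\nu_2:=\Gamma$ and $\nu_r:=\eps^{r-2}\mu_r$ for $r\ge3$. Let $\fA$ be the algebra of power series in $\eps^2$ and the entries of the $\nu_r$, with coefficients smooth in $p\in(0,1)$. We require that, at each order, the absolute sum of the coefficients is $\prec1$, and likewise for each derivative in $p$. Note that
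\begin{equation}\label{types}
\text{the coefficient of $\eps^s$ in $g\in\fA$ contains only types with $|\lambda|\in\{s,s-2,\dots\}$.}
\end{equation}
We have $t_p\in\fA$ by \eqref{dens} and Lemma \ref{lem:gauss}. If $g\in\fA$ has no term of order $0$, then $p+g$ has a compositional inverse in $\fA$ and can be substituted for $p$ in any member of $\fA$. Indeed, each order of the result involves finitely many sums, products and derivatives.

For a sample $x$, let $\hat g$ be $g$ with each $\mu_r$, $r\ge2$, replaced by $\hat\mu_r=n^{-1}\sum_i(x_i-\bar x)^{\otimes r}$. For a resample, \eqref{lin} gives $\|\hat\Gamma\|_\infty\prec\eps$ and $\|\hat\mu_r\|_\infty\prec1$. So the part of $\hat g$ of order $N$, evaluated at $\eps=n^{-1/2}$, is $\prec\eps^N$.

\paragraph{Identically distributed observations.}
Let $\xi_1,\dots,\xi_n$ be i.i.d.\ with moments $\mu_r$, and let $S=S(\xi)$. As formal series in $z$, define
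\[
\mathsf E_z\hat g:=\frac{\E[\hat ge^{z\cdot S}]}{\E[e^{z\cdot S}]},\qquad\mathsf K(z):=\log\E[e^{z\cdot S}]-\tfrac12z^\top\Sigma z,
\]
so that
\begin{equation}\label{cum}
\mathsf K(z)=\tfrac12\langle\Gamma,z^{\otimes2}\rangle+\tfrac\eps6\langle\mu_3,z^{\otimes3}\rangle+\tfrac{\eps^2}{24}\langle\mu_4-3\mu_2^{\otimes2},z^{\otimes4}\rangle+\cdots .
\end{equation}
The operator $\mathsf E_z$ is the expectation for an i.i.d.\ sample from the law tilted by $e^{\eps z\cdot\xi}$. The tilted moments are series in $\eps z$ that start with $\mu_r$. A product of $j$ centered sample means has an expectation divisible by $n^{-\lceil j/2\rceil}$. Therefore
\begin{equation}\label{lln}
\mathsf E_z\big[\text{a product of $j$ entries of the arrays }\hat\mu_r-\mu_r\big]=O(\eps^j).
\end{equation}
In particular, $\mathsf E_z$ does not lower the order.

For a list $\mathbf j$ of coordinate indices, let $x^{\mathbf j}$ be the corresponding product of coordinates. Put $u_{\mathbf j}(x):=(\eps x)^{\mathbf j}$, except that $u_{\mathbf j}(x):=\eps^2(x^{\mathbf j}-\Sigma_{\mathbf j})$ when the length $|\mathbf j|$ is $2$. Then $\nu_{\mathbf j}=n\E u_{\mathbf j}(\xi_1)$ for $|\mathbf j|\ge2$. With $s_{\mathbf j}:=\sum_iu_{\mathbf j}(\xi_i)$, we have
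\begin{gather}
\hat\nu_{\mathbf j}=s_{\mathbf j}+\eps^2\cdot(\text{a polynomial in $\eps^2$ and the sums }s),\label{raw}\\
\mathsf E_z\prod_{a=1}^qs_{\mathbf j_a}=\sum_\pi\frac{(n)_{|\pi|}}{n^{|\pi|}}\prod_{B\in\pi}n\,\mathsf E_z\prod_{a\in B}u_{\mathbf j_a}(\xi_1).\label{part}
\end{gather}
Here $\pi$ runs over the partitions of $\{1,\dots,q\}$, and $(n)_m/n^m=\prod_{j<m}(1-j\eps^2)$. Thus only $\eps^2$ and the $\nu_r$ occur in $\mathsf E_z\hat g$ for $g\in\fA$. The same is true of $\mathsf K$.

Let $[\,\cdot\,]_q$ be the linear map that replaces $z^{\otimes r}$ by $D_r^{(q)}(t_p)$. For $Q\in\fA$ whose term of order $0$ is $t_p$, set
\begin{equation}\label{defH}
\mathsf H(Q):=\sum_{q\ge0}\frac1{q!}\big[e^{\mathsf K(z)}\mathsf E_z(\hat Q-t_p)^q\big]_q .
\end{equation}
This is the series of Theorem \ref{thm:exp} for i.i.d.\ data and $\Delta=\hat Q-t_p$. The term with indices $q,r$ has order at least $\max(q,r/3)$. For a single monomial and a single entry of $\He_r$, the expectation has boundedly many terms, with bounded coefficients. Since $\|D_r^{(q)}(t_p)\|_1\prec1$, we get $\mathsf H(Q)\in\fA$. Its term of order $0$ is $p$.

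\paragraph{Heterogeneous observations.}
Now let the $\xi_i$ be independent and centered, with possibly different laws. The expectation of a symmetric polynomial in the sample is obtained from the i.i.d.\ formula by \emph{polarization}: in each product of moments, assign the factors to distinct observations and average over the assignments. This is clear for a symmetrized monomial, and it is compatible with the shift $\Gamma=\mu_2-\Sigma$. Put $y_{ia}:=\E u_{\mathbf j_a}(\xi_i)$. By inclusion--exclusion, $\prod_{a\le q}\nu_{\mathbf j_a}$ becomes
\begin{equation}\label{pol}
\frac{n^q}{(n)_q}\sum_{i_1,\dots,i_q\text{ distinct}}\prod_ay_{i_aa}=\frac{n^q}{(n)_q}\sum_\pi\prod_{B\in\pi}\Big\{(-1)^{|B|-1}(|B|-1)!\sum_i\prod_{a\in B}y_{ia}\Big\}.
\end{equation}
A singleton block gives $\nu_{\mathbf j_a}$ at the averaged moments. A larger block carries $\eps$ to the power $\sum_{a\in B}|\mathbf j_a|-2$. The factors it replaces have order at most $\sum_{a\in B}(|\mathbf j_a|-1)$, and they carry $\eps$ to the power $\sum_{a\in B}(|\mathbf j_a|-2)$. So polarization does not lower the order, and it differs from evaluation at the averaged moments by terms with two more powers of $\eps$.

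For $\xi=x^w$ with $x$ fixed, the moments of $\xi_i$ are $\E[w^r](x_i-\bar x)^{\otimes r}$. Then \eqref{pol} is a series in $\eps^2$ and the $\hat\nu_r$ of $x$. This defines an operator $\mathsf W_w$ on $\fA$ that does not lower the order and satisfies
\begin{equation}\label{W}
\mathsf W_wg=g^w+O(\eps^{s+2})\qquad\text{if }g=O(\eps^s).
\end{equation}
Given a scheme, define
\begin{equation}\label{rec}
Q_0:=t_p,\qquad H_k:=\mathsf H(Q_k),\qquad Q_{k+1}:=Q_k\circ(\mathsf W_{w^{(k+1)}}H_k)^{-1}.
\end{equation}

\begin{lemma}\label{lem:valid}
For every $N$, $P(T_k(X)<p)$ differs by $O_\prec(\eps^N)$ from the polarization of $H_k^{<N}(p)$ at the laws of $X_1,\dots,X_n$.
\end{lemma}

\begin{proof}
Replacing $T_0$ by $F(T)$ does not change $T_1$, so we may take $c_0(p;x)=t_p$. By \eqref{prepivot} and induction, $T_k(x)\ge p$ is equivalent to $T(x)\ge c_k(p;x)$, where
\begin{equation}\label{crec}
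c_{k+1}(p;x)=c_k(p^*;x),\qquad p^*:=\text{the $p$-quantile of }T_k(x^{w^{(k+1)}}).
\end{equation}
We claim that, for every resample $Y$ and every $N$,
\begin{equation}\label{cf}
c_k(p;Y)=\hat Q_k^{<N}(p)+O_\prec(\eps^N).
\end{equation}
Such a bound extends to the supremum over a compact set of $p$, by monotonicity of $c_k$ and a grid of mesh $\eps^N$.

The claim is trivial for $k=0$. Assume it for $k$, and put $w=w^{(k+1)}$. Apply it to $Y^w$ with $N+1$ in place of $N$. Then, w.o.p., the event $\{T_k(Y^w)<p\}$ lies between the two events
\[
\{T(Y^w)\le\hat Q_k^{<N+1}(p)\pm\eps^N\},
\]
where the hat refers to $Y^w$. Theorem \ref{thm:exp} applies to both, and the shifts $\pm\eps^N$ change its expansion by $O_\prec(\eps^N)$. By \eqref{defH} and polarization,
\[
P\big(T_k(Y^w)<p\mid Y\big)=(\mathsf W_wH_k)^{<N}(p)\big|_{\mu=\hat\mu(Y)}+O_\prec(\eps^N).
\]
This is again locally uniform in $p$, by monotonicity. The main term is $p+O_\prec(\eps)$ and has derivative $1+O_\prec(\eps)$. So $p^*$ agrees with the truncated formal inverse up to $O_\prec(\eps^N)$. Substituting in \eqref{crec} and using Taylor's formula proves \eqref{cf} for $k+1$. The same comparison of events, with $X$ in place of $Y^w$, proves the lemma.
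\end{proof}

\begin{lemma}\label{lem:step}
(a) $H_1=p+O(\eps)$.

(b) If $H_k=p+\eps^sg+O(\eps^{s+1})$ with $s\ge1$, then
\[
H_{k+1}=p+\eps^s(g-g^w)+O(\eps^{s+1}),\qquad w=w^{(k+1)}.
\]

(c) In the two-sided case, all $Q_k$ and $H_k$ are even in $\eps$.
\end{lemma}

\begin{proof}
Let $F_\Gamma(t):=\sum_j\langle\Gamma^{\otimes j},D_{2j}(t)\rangle/(2^jj!)$. By \eqref{cum} and \eqref{lln},
\[
\mathsf H(Q)=F_\Gamma(Q)+O(\eps),\qquad\mathsf H(Q+\eps^s\delta)=\mathsf H(Q)+\eps^s\delta F_\Gamma'(Q)+O(\eps^{s+1}).
\]
By \eqref{W}, $\mathsf W_wH_0=H_0+O(\eps)$. So the first identity gives (a). In (b), \eqref{W} yields $Q_{k+1}=Q_k-\eps^sg^w\partial_pQ_k+O(\eps^{s+1})$. Differentiating $F_\Gamma(Q_k)=p+O(\eps)$ gives $F_\Gamma'(Q_k)\partial_pQ_k=1+O(\eps)$. Now apply the second identity.

For (c), suppose $Q$ is even in $\eps$. The series inside the brackets in \eqref{defH} is invariant under $(\eps,z)\mapsto(-\eps,-z)$, and $D_r=0$ for odd $r$. So $\mathsf H(Q)$ is even. Evenness is also preserved by $\mathsf W_w$, inversion and composition.
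\end{proof}

\subsection{Proof of Theorem \ref{thm:order}}

\textbf{Part (a).} Use the scheme described after the theorem. Suppose the series equals $p+\eps^sg+O(\eps^{s+1})$ at the start of stage $s$. By Lemma \ref{lem:step}(b), appending $w$ multiplies the part of $g$ of type $\lambda$ by $1-m_\lambda(w)$. By \eqref{types}, all of $g$ has vanished by the end of the stage. In the two-sided case there is nothing to remove for odd $s$, by Lemma \ref{lem:step}(c). Starting from Lemma \ref{lem:step}(a), we arrive at $H_k=p+O(\eps^N)$. Apply Lemma \ref{lem:valid}.

\medskip\noindent\textbf{Part (b).} Lemma \ref{lem:step} controls only the leading term, and the nonlinear terms of \eqref{rec} might cancel an unmatched type. We exclude this by isolating one coordinate among many, on which the recursion is nearly linear. Take $\Sigma=I_d$. Let $\lambda=(r_1,\dots,r_q)$ be an unmatched type with $|\lambda|=s:=N(\cW)$.

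\textbf{Step 1.} Regard $\eps^2$ and the $\nu_{\mathbf j}$ as the independent generators of $\fA$. Let $g\mapsto g^\circ$ be the homomorphism that keeps the generators $\nu_{1\cdots1}$ and sends all others, including $\eps^2$, to zero.

By \eqref{raw}, in computing $(\mathsf E_z\hat g)^\circ$ we may replace each $\hat\nu_{\mathbf j}$ by $s_{\mathbf j}$. Let $\mathbf j_B$ be the concatenation of the lists in a block $B$. Modulo $\eps^2\fA$, the factor of $B$ in \eqref{part} is
\[
\sum_{\mathbf l}\nu_{\mathbf j_B\mathbf l}\,z^{\mathbf l}/|\mathbf l|!,
\]
summed over all lists $\mathbf l$. The factor of $B$ in the formula \eqref{pol} for $\mathsf W_w$ is, modulo $\eps^2\fA$, a multiple of $\nu_{\mathbf j_B}$. Both are sent to zero if $\mathbf j_B$ contains an index other than $1$. Hence $(\mathsf E_z\hat g)^\circ$ and $(\mathsf W_wg)^\circ$ depend only on $g^\circ$. Moreover, $(\mathsf E_z\hat g)^\circ$ and $\mathsf K^\circ$ depend on $z$ only through $z_1$.

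If $g$ is a monomial of type $\lambda$, then
\begin{equation}\label{eig}
\big(\mathsf E_0\widehat{\mathsf W_wg}\big)^\circ=m_\lambda(w)\,g^\circ .
\end{equation}
To see this, replace each $\hat\nu_{\mathbf j}$ by $s_{\mathbf j}$, which amounts to omitting the centering at $\bar\xi$. The left side of \eqref{pol} then shows that $\widehat{\mathsf W_wg}$ becomes a $U$-statistic with mean $m_\lambda(w)g$.

\textbf{Step 2.} The coefficients of our series do not depend on $n$. Write $O^*(\delta)$ for a series in which each coefficient, and each of its derivatives in $p$, is $O(\delta\log^Cd)$ as $d\to\infty$. By Step 1, the recursion for $Q_k^\circ$ and $H_k^\circ$ involves only $F$ and the entries
\[
D_r(t)_{1\cdots1}=b_r\,\phi^{(r-1)}(t)F(t)^{1-1/d},\qquad r\ge1 .
\]
Here $b_r=(-1)^r$ in the one-sided case and $b_r=1+(-1)^r$ in the two-sided case. We have $t_p\sim\sqrt{2\log d}$ and $d\phi(t_p)\asymp t_p$. So these entries and their derivatives in $t$ are $O^*(1/d)$ at $t_p$. If $b_r\neq0$, the entry has modulus at least $c/d$ for large $d$.

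By induction, $Q_k^\circ-t_p$ and $H_k^\circ-p$ are $O^*(1/d)$. Keeping the linear terms in \eqref{defH} and \eqref{rec}, with $w=w^{(k+1)}$, we get
\begin{align*}
H_k^\circ&=H_0^\circ+f(t_p)\big(\mathsf E_0(\hat Q_k-t_p)\big)^\circ+O^*(d^{-2}),\\
Q_{k+1}^\circ&=Q_k^\circ-f(t_p)^{-1}\big(\mathsf W_w(H_k-p)\big)^\circ+O^*(d^{-2}).
\end{align*}
Also $H_0^\circ=[\exp(\sum_{r\ge2}(\nu_r)_{1\cdots1}z_1^r/r!)]_0$. By \eqref{eig}, the coefficient of $\prod_a(\nu_{r_a})_{1\cdots1}$ in $H_k$ is therefore
\[
c_\lambda\,D_{r_1+\dots+r_q}(t_p)_{1\cdots1}\prod_{l=1}^k\big(1-m_\lambda(w^{(l)})\big)+O(d^{-2}\log^Cd),
\]
with a combinatorial constant $c_\lambda>0$. In the two-sided case $\sum_ar_a=s+2q$ is even. So in both cases this coefficient is non-zero at $p=1-\alpha$ for all large $d$.

\textbf{Step 3.} Fix such a $d$. The coefficient of $\eps^s$ in $H_k(1-\alpha)$ at $\Gamma=0$ is a non-zero polynomial in $\mu_3,\dots,\mu_{s+2}$. Let $\phi_d$ be the $N(0,I_d)$ density, and consider $\phi_d(1+\psi)$ with $\psi\in C_c^\infty(\R^d)$. The linear map from $\psi$ to the moments of $\phi_d\psi$ of orders $0,\dots,s+2$ is onto, because monomials are linearly independent. If $\psi$ is small in $C^2$, then $\phi_d(1+\psi)$ is log-concave. Hence the arrays $(\mu_3,\dots,\mu_{s+2})$ of isotropic log-concave laws fill a set with non-empty interior. Choose a law at which the polynomial does not vanish.

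For i.i.d.\ data, polarization is evaluation. By Lemma \ref{lem:valid}, $e_k(\alpha)$ is then a fixed non-zero polynomial in $n^{-1/2}$ of degree $s$, plus $o(n^{-s/2})$. This proves (b).\qed

\subsection{Proof of Theorem \ref{thm:kurt}}

For $k\ge1$ write $H_k=p+\eps A_k+\eps^2B_k+O(\eps^3)$. By \eqref{types}, $A_k$ is linear in $\mu_3$. We need $B_k$ only at $\Gamma=0$, where it is the sum of a constant, a quadratic form in $\mu_3$ and a linear form in $\mu_4$. By Lemma \ref{lem:valid} and the discussion of \eqref{pol},
\begin{equation}\label{err}
-e_k(1-p)=(\eps A_k+\eps^2B_k)\big|_{\Gamma=0,\,\mu=\bar\mu}+O_\prec(\eps^3).
\end{equation}
In the two-sided case $A_k=0$ and $v=0$, and the remainder is $O_\prec(\eps^4)$ by Lemma \ref{lem:step}(c).

Write $\equiv$ for equality at $\Gamma=0$ up to a combination of the entries of $\Sigma v$, $\mu_3[v]$ and $\mu_4[v]$, with polynomial cofactors whose total absolute coefficient sum is $\prec1$. Such combinations are preserved by $g\mapsto g^w$. At $\mu=\bar\mu$ they are $\prec\beta_\alpha$, by the Schwarz inequality.

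\textbf{The first level.} Put $V:=\mu_4-\Sigma^{\otimes2}$, and let $V[z,z]$ be its contraction with $z$ in the last two indices. Expanding the tilted moments at $\Gamma=0$ gives
\begin{equation}\label{tilt}
\begin{split}
\mathsf E_z\hat\Gamma&=\eps\mu_3[z]+\eps^2\big(\tfrac12V[z,z]-\Sigma-(\Sigma z)^{\otimes2}\big)+O(\eps^3),\\
\mathsf E_z\hat\Gamma^{\otimes2}&=\eps^2\big(V+\mu_3[z]^{\otimes2}\big)+O(\eps^3),\\
\mathsf E_z\hat\mu_3&=\mu_3+\eps\big(\mu_4[z]-3\,\mathrm{sym}(\Sigma\otimes\Sigma z)\big)+O(\eps^2),
\end{split}
\end{equation}
where sym denotes symmetrization. By \eqref{pol}, $\mathsf W_w\Gamma^{\otimes2}=\Gamma^{\otimes2}-\eps^2V$ up to order $2$. So, at $\Gamma=0$ and $\mu_3=0$, the coefficient of $\eps^2$ in $\mathsf W_{w^{(1)}}H_0$ is
\[
\tfrac1{24}\langle\kappa_1\mu_4-3\Sigma^{\otimes2}-3V,D_4\rangle=\tfrac{\kappa_1-3}{24}\langle\mu_4,D_4\rangle .
\]
Consequently, up to order $2$,
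\[
Q_1=t_p+\langle\ell_1,\Gamma\rangle+\langle\ell_2,\Gamma^{\otimes2}\rangle-\eps^2\tfrac{\kappa_1-3}{24f}\langle\mu_4,D_4\rangle+(\text{terms containing }\eps\mu_3)
\]
for arrays $\ell_1,\ell_2$ that depend only on $\Sigma$ and $p$. The quadratic terms of the identity $F_\Gamma(Q_1)=p+O(\eps)$ give
\begin{equation}\label{quad}
\big\langle\Gamma^{\otimes2},\,f\ell_2+\tfrac12f'\ell_1^{\otimes2}+\tfrac12\ell_1\otimes D_2'\big\rangle=-\tfrac18\langle\Gamma^{\otimes2},D_4\rangle .
\end{equation}
The array $V$ is a linear combination of tensor squares of symmetric matrices, so \eqref{quad} also holds with $V$ in place of $\Gamma^{\otimes2}$.

Now insert $Q_1$ in \eqref{defH} and use \eqref{cum} and \eqref{tilt}. At order $\eps^2$, the terms containing $\eps\mu_3$ contribute a quadratic form in $\mu_3$ and terms that are $\equiv0$. Apart from a quadratic form in $\mu_3$, we find
\begin{align*}
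B_1&\equiv\tfrac1{24}\langle\mu_4-3\Sigma^{\otimes2},D_4\rangle+\big\langle V,f\ell_2+\tfrac12f'\ell_1^{\otimes2}+\tfrac12\ell_1\otimes D_2'\big\rangle-\tfrac{\kappa_1-3}{24}\langle\mu_4,D_4\rangle-\Theta_\alpha'\\
&=\tfrac{1-\kappa_1}{24}\langle\mu_4,D_4\rangle-\Theta_\alpha',
\end{align*}
where $\Theta_\alpha':=f\langle\ell_1,\Sigma\rangle+\langle\ell_1,\Sigma D_2'\Sigma\rangle$. With \eqref{err}, this proves the assertion for $k=1$.

\textbf{Further levels.} Let $w=w^{(k+1)}$ and $\gamma=\gamma_{k+1}$. By \eqref{W}, the inverse of $\mathsf W_wH_k$ is
\[
\pi=p-\eps\gamma A_k+\eps^2(\gamma^2A_k\partial_pA_k-B_k^w)+O(\eps^3),
\]
and $\hat Q_{k+1}=\hat Q_k(\hat\pi)$. Formula \eqref{defH} is a Taylor series in the threshold. So replacing $\hat\pi$ by the non-random $\pi$ would turn $H_{k+1}$ into $H_k(\pi)$.

By \eqref{lln}, a factor $\hat\pi-\pi$ counts as order $2$ under $\mathsf E_z$. Up to order $2$, its only contribution is therefore
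\[
f^{-1}\big[\mathsf E_z(\hat\pi-\pi)\big]_1=-\eps\gamma f^{-1}\big[\mathsf E_z(\hat A_k-A_k)\big]_1 .
\]
By \eqref{tilt}, this is $\eps^2$ times a term that is $\equiv0$, because $f^{-1}[z]_1=v$. Hence
\[
A_{k+1}=(1-\gamma)A_k,\qquad B_{k+1}\equiv B_k-B_k^w+(\gamma^2-\gamma)A_k\partial_pA_k .
\]
Each further level removes the constant part of $B_k$ and multiplies its $\mu_4$-part by $1-\kappa_{k+1}$. A level with $\gamma=1$ also removes $A_k$ and the quadratic form in $\mu_3$, and they do not reappear. Under either hypothesis of the theorem, we thus have at $\Gamma=0$ and $\mu=\bar\mu$
\[
A_k=0,\qquad B_k=-\Theta_\alpha\prod_{l\le k}(1-\kappa_l)+O_\prec(\beta_\alpha).
\]
The theorem follows from \eqref{err}.\qed

\begin{rmk}\label{rmk:swap}
Take $d=1$, $\Sigma=1$ and $\gamma_1=1$ in the two-sided case. Then $\ell_1=t/2$ and $\ell_2=-t/8$, and the quadratic part of $B_1$ is
\[
\mu_3^2\Big(\frac t{12}D_4'-\frac t8D_2'+\frac{t^2}8D_2''\Big)=-\frac{\mu_3^2}{12}\,t(t^4+6t^2-9)\phi(t).
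\]
A Rademacher level leaves it unchanged. So interchanging the levels in Corollary \ref{cor:double} gives, in general, an error of order $1/n$.
\end{rmk}

\appendix
\section{Technical tools}

\subsection{Probability bounds}

Let $\xi_1,\dots,\xi_m$, $m\le n$, be independent arrays with at most $(dn)^C$ entries, each of bounded $\psi_a$-norm for a fixed $a>0$. Then \cite[Lemma D.10]{Ko}
\[
\max_i\|\xi_i\|_\infty\prec1,\qquad\Big\|\sum_i(\xi_i-\E\xi_i)\Big\|_\infty\prec\sqrt m .
\]
Uniform $\prec$-bounds pass to maxima of $n^C$ variables. If $\xi\prec n^{-c}$ and $\E[\xi^2]\le(n\Lambda)^C$, the Schwarz and Markov inequalities give $\E[|\xi|\mid\cG]\prec n^{-c}$ for any $\sigma$-field $\cG$. The moment condition holds wherever we use this, since our variables are bounded by polynomials in $n$, $\Lambda$ and maxima of the kind above.

After enlarging $C$, a bound $\Lambda^Cn^{-K}$ on a probability is trivial unless $\Lambda\le n^c$, for any given $c>0$. We may therefore take $n$ large throughout, and $\xi\prec n^{-c}$ implies that $|\xi|$ is below any given positive constant w.o.p.

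Esseen's concentration inequality \cite[Chapter 1]{Pe} states that, for a real variable $\xi$ and $\delta>0$,
\begin{equation}\label{esseen}
\sup_xP(|\xi-x|\le\delta)\le C\delta\int_{|s|\le1/\delta}|\E e^{\ii s\xi}|\,ds .
\end{equation}

\subsection{Gaussian bounds}

The map $y\mapsto(\Sigma^{1/2}y)^\vee$ is Lipschitz with constant $\max_j\Sigma_{jj}^{1/2}\le Cb$. The Gaussian isoperimetric inequality therefore gives
\begin{equation}\label{dens}
f(t_p)\ge\phi(\Phi^{-1}(p))/(Cb).
\end{equation}
Also $t_p\prec1$, and $t_p\ge\Phi^{-1}((1+p)/2)$ in the two-sided case.

\begin{lemma}\label{lem:gauss}
Let $V\sim N(0,\Omega)$, where $\Omega\succeq\sigma^2I_d$, $\|\Omega\|_\infty\le C\sigma^2$ and $0<\sigma\le C$. Put $g(y,t):=P((V+y)^\vee\le t)$. Then
\[
\|\partial_t^q\nabla_y^rg(y,t)\|_1\prec(1+\|y\|_\infty)^q\sigma^{-q-r}
\]
uniformly in $y$ and $t$, with $t\ge c>0$ in the two-sided case.
\end{lemma}

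\begin{proof}
For every rectangle $A$, the density $\phi_\Omega$ of $V$ satisfies $\|\int_A\nabla^r\phi_\Omega\|_1\le C_r\Lambda^{r/2}\sigma^{-r}$. This bound goes back to \cite{AHT}; see \cite[Lemma 2.2]{FK} and \cite[Lemma D.4]{Ko}. It gives the case $q=0$. In the one-sided case $\partial_tg=-\sum_j\partial_{y_j}g$. In the two-sided case, invariance under $(\Omega,y,t)\mapsto(a^2\Omega,ay,at)$ gives
\[
t\,\partial_tg=-\langle\Omega,\nabla^2g\rangle-y\cdot\nabla g .
\]
The lemma follows by induction on $q$.
\end{proof}

\end{document}
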